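\documentclass[11pt]{article}
\usepackage{a4wide,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item{\bf Proof:}}{\hfill QED\end{trivlist}}

\newcommand{\lap}{\trianglelefteq}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\un}{\mathbin{\op U}}
\newcommand{\si}{\mathbin{\op S}}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\T}{\mathbb T}
\newcommand{\UU}{\mathcal U}
\newcommand{\up}{{\uparrow}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\EXP}{\textsc{ExpSpace}}
\newcommand{\fin}{\hfill$\blacksquare$}

\title{Temporal Claim Logic:\\ the Decidable Finite Pooling Rules under Partial Trust}
\author{Claude}
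\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this paper is to determine which ways of resolving conflicts between partially trusted sources admit automated temporal reasoning. We consider any finite number of sources, time ordered as the natural numbers, and for each subject a partial trust order that is constant in time. Testimonies, or tuples of testimonies, are pooled by a finite monoid along the rankings that extend the trust order. The acceptance rule of Time-Stamped Claim Logic is one instance. We prove that the resulting temporal logic is decidable exactly when the monoid satisfies $x^{k+1}=x$ for some $k\ge1$ together with one of the identities $xyx=x^2y$ and $xyx=yx^2$. It is then \EXP-complete for commutative monoids and 2\EXP-complete for the others. For every remaining finite monoid the valid formulas are not recursively enumerable, already over trust orders of width two. In particular, among finite monoids without non-trivial subgroups, the rule of Time-Stamped Claim Logic and its mirror image define all the rules with a decidable logic.
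\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to determine which ways of resolving conflicts between partially trusted sources admit automated temporal reasoning. The question comes from the Time-Stamped Claim Logic of Rasga, Sernadas, Karafili and Vigan\`o~\cite{rskv}. There, agents affirm or deny time-stamped propositions, and each subject has its own trust relation, which need not be total. A claim is accepted when it has an undefeated supporter and no undefeated opponent. The authors ask about decidability, about more general claims and about combinations with other logics.

An analyst who reconstructs an attack needs more than their language offers. Time has to be ordered, and one must be able to say that a claim is accepted \emph{until} another one is, or to consult only the sources that have \emph{never} contradicted an accepted claim. Such a logic has two dimensions, sources and time, with a rigid order on the sources. Logics of this shape are usually undecidable~\cite{gkwz}. Moreover, the acceptance rule of~\cite{rskv} is one choice among many. One could instead require corroboration, or let a source discredit those below it.

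We classify all finite associative rules. Our starting point is that, over finitely many agents, a claim is accepted in~\cite{rskv} precisely when it wins in \emph{every ranking} compatible with trust, the winner being named by the first agent with an opinion. Taking the first opinion is multiplication in a monoid $\T$ with three elements. Replacing $\T$ by an arbitrary finite monoid $M$ gives a temporal logic $L(M)$, in which several testimonies may be pooled along the same ranking.

Theorem~\ref{thm:main} states that, over finite sets of sources and discrete time, $L(M)$ is decidable exactly when the pooled value depends only on the order in which testimonies are first heard and on their multiplicities modulo a fixed number, or when the same holds with ``last'' in place of ``first''. It also gives the exact complexity. The logic $L(\T)$ is 2\EXP-complete, and it is \EXP-complete when the width of the trust orders is bounded by a constant. So the rule of~\cite{rskv} remains decidable in a much richer language. Up to reversal and modular counting, it is also the most expressive finite associative rule with this property.

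The negative half has an unexpected cause. Many rules are blind to repetition along a single ranking. Nevertheless, they can distinguish one source from two by the \emph{set} of verdicts that different rankings produce. We isolate three mechanisms of this kind and show that, together with plain counting, they account for every undecidable rule.

The paper is organized as follows. Sections~\ref{sec:language} and~\ref{sec:semantics} give the language, the semantics and the main theorem. Section~\ref{sec:dec} proves decidability and the complexity bounds, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:rules} applies the theorem to concrete rules. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes. Two proofs are deferred to Appendix~A.

\section{The Language of Temporal Claim Logic}\label{sec:language}

We first say what a rule for resolving conflicts is.

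\begin{definition}\em
A \emph{pooling rule} is a finite monoid $M$. Its \emph{mirror} $M^{\mathrm{op}}$ has the reversed multiplication. We call $M$ a \emph{priority rule} if there is $k\ge1$ such that
$$x^{k+1}=x\quad\text{and}\quad xyx=x^2y\qquad\text{for all }x,y\in M.$$
A \emph{left pair} consists of distinct idempotents $e,f$ with $ef=e$ and $fe=f$. A \emph{right pair} is a left pair of $M^{\mathrm{op}}$.\fin
\end{definition}

The elements of $M$ are testimonies, and $1$ is silence. The product $xy$ is the result of hearing $x$ and then, from a less trusted source, $y$. A non-empty product of members of a left pair equals its first factor. For a right pair it equals its last factor.

\begin{definition}\em
Fix countable sets of \emph{atoms} $p$, \emph{names} $a$ and \emph{subjects} $j$. The \emph{language} $L(M)$ is given by
$$\phi::=p\mid a\mid\neg\phi\mid\phi\wedge\phi\mid\phi\un\phi\mid\phi\si\phi\mid\op E\phi\mid\langle j\rangle(T\leadsto m).$$
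Here $T=(\phi_1{:}\,m_1,\dots,\phi_n{:}\,m_n)$ is a \emph{table} of formulas, and $m,m_1,\dots,m_n\in M^r$ for some $r\ge1$.\fin
\end{definition}

A formula is evaluated at a source and an instant. Informally:
\begin{itemize}
\item $p$ says that the source makes the claim $p$ about the instant, and $a$ says that the source is the one named $a$;
\item $\un$ and $\si$ are the strict ``until'' and ``since'';
\item $\op E\phi$ says that some source satisfies $\phi$;
\item $\langle j\rangle(T\leadsto m)$ says that, if sources testify as $T$ prescribes, then some ranking compatible with trust on $j$ yields $m$.
\end{itemize}
We use the usual Boolean abbreviations. We write $\op A\phi=\neg\op E\neg\phi$, $\op X\phi=\bot\un\phi$, $\op Y\phi=\bot\si\phi$, $\op F\phi=\phi\vee(\top\un\phi)$ and $\op G\phi=\neg\op F\neg\phi$.

\begin{example}\em\label{ex:one}
Let $\T=\{1,\at{yes},\at{no}\}$, where $\at{yes},\at{no}$ is a left pair. This is a priority rule with $k=1$. For formulas $\phi,\psi$, let $T=(\phi{:}\,\at{yes},\psi{:}\,\at{no})$ and
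$$\Acc_j(\phi,\psi)=\neg\langle j\rangle(T\leadsto\at{no})\wedge\neg\langle j\rangle(T\leadsto1).$$
This says that $\phi$ prevails over $\psi$ in every ranking. Let $p^+,p^-$ affirm and deny that an intruder is present, and let $q^+,q^-$ affirm and deny a blackout. The formula
$$\rho=\neg\bigl(\top\si(p^-\wedge\Acc_p(p^+,p^-))\bigr)$$
holds of the sources that have not so far denied an accepted intrusion. Then $\op G\neg\Acc_q(\rho\wedge q^+,\rho\wedge q^-)$ says that consulting only those sources never establishes a blackout.\fin
\end{example}

\section{The Semantics of Temporal Claim Logic}\label{sec:semantics}

In this section, we interpret the language, relate it to~\cite{rskv} and state the main theorem.

\begin{definition}\em
A \emph{panel} is a finite non-empty set $S$ of sources with a partial order $\lap_j$ for each subject $j$. We read $s\lap_js'$ as ``$s'$ is at least as trustworthy as $s$''. The panel has \emph{width at most} $w$, where $1\le w\le\infty$, if no $\lap_j$ has an antichain with more than $w$ elements. A \emph{ranking} for $j$ lists each source once, with every source preceding those strictly below it.

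An \emph{interpretation structure} is a panel together with a source $s_a$ for each name $a$ and a set $[p]_t\subseteq S$ for each atom $p$ and $t\in\mathbb N$. The sets $[\phi]_t\subseteq S$ are defined as follows, with the usual Boolean clauses.
\begin{itemize}
\item $[a]_t=\{s_a\}$.
\item $s\in[\phi\un\psi]_t$ if there is $t'>t$ with $s\in[\psi]_{t'}$ and $s\in[\phi]_{t''}$ whenever $t<t''<t'$. The clause for $\si$ is symmetric.
\item $[\op E\phi]_t$ is $S$ if $[\phi]_t\ne\emptyset$, and is empty otherwise.
\item The testimony of $s$ under $T$ at $t$ is $m_i$ for the least $i$ with $s\in[\phi_i]_t$, and is the identity if there is no such $i$. The \emph{value set} $\Val_j(T,t)\subseteq M^r$ consists of the products of these testimonies along the rankings for $j$. Then $[\langle j\rangle(T\leadsto m)]_t$ is $S$ if $m\in\Val_j(T,t)$, and is empty otherwise.
\end{itemize}
A formula $\chi$ is \emph{satisfiable} if $[\chi]_0\neq\emptyset$ in some structure, and \emph{valid} if $\neg\chi$ is not satisfiable.\fin
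\end{definition}

Any property of a value set can be expressed by a Boolean combination of formulas $\langle j\rangle(T\leadsto m)$. An atom $p$ can be required to be \emph{rigid}, by $\op{AG}(p\leftrightarrow\op Xp)$, or to be \emph{global}, by $\op G(\op Ep\to\op Ap)$.

We write $\up s$ for the set of sources above or equal to $s$, and call a set an \emph{up-set} if it is closed upwards. We use the following standard facts about finite partial orders.
\begin{itemize}
\item The rankings of a subset are exactly the restrictions of the rankings of the whole set.
\item Two incomparable sources are adjacent in some ranking, and exchanging them there gives another ranking.
\item The connected components of the incomparability graph are linearly ordered. The rankings are the concatenations, in that order, of rankings of the components.
\end{itemize}
If $M$ has a left pair $e,f$, we put
$$\phi\sqsubseteq_j\psi\;=\;\neg\langle j\rangle\bigl((\psi{:}\,f,\phi{:}\,e)\leadsto e\bigr).$$
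This holds exactly when every $\phi$-source is below or equal to some $\psi$-source.

\begin{prop}\label{prop:link}
In a finite interpretation structure of~\cite{rskv} with antisymmetric trust relations, $t\cdot p$ holds if and only if, in every ranking for $p$, there is a first agent with an opinion on $p$ at $t$ and this agent affirms it.
\end{prop}
\begin{proof}
By definition, $t\cdot p$ holds when (i) every denier has an affirmer above it and (ii) some affirmer has no denier above it. By finiteness, (i) says that all maximal opinionated agents affirm. Given (i), condition (ii) says that some agent is opinionated. The maximal opinionated agents are exactly those that come first among the opinionated agents in some ranking.
\end{proof}

Thus acceptance is $\Acc_p(p^+,p^-)$. Ties in trust do not affect acceptance, since tied agents make the same claims in~\cite{rskv}. On the structures of Proposition~\ref{prop:link}, the assertions $a\lap_pb$, $\forall x.\,x\lap_pa$ and $a:\boxdot\,(t\cdot p)$ become $a\sqsubseteq_pb$, $\top\sqsubseteq_pa$ and $\neg(a\sqsubseteq_pp^-)$, evaluated at $t$.

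\begin{theorem}\label{thm:main}
Fix a pooling rule $M$ and $2\le w\le\infty$. Consider satisfiability in $L(M)$ over structures of width at most $w$.
\begin{enumerate}
\item Suppose that $M$ or $M^{\mathrm{op}}$ is a priority rule. If $w<\infty$ or $M$ is commutative, the problem is \EXP-complete. Otherwise it is {\em 2}\EXP-complete.
\item Suppose that neither $M$ nor $M^{\mathrm{op}}$ is a priority rule. Then the problem is undecidable, and the valid formulas are not recursively enumerable. This holds already with one subject, no names and $r\le2$.
\end{enumerate}
\end{theorem}

Part 1 follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}, and Part 2 is proved in Section~\ref{sec:undec}. Reversing all trust orders preserves width and exchanges $M$ with $M^{\mathrm{op}}$. So we may always replace a rule by its mirror.

\section{Decidability}\label{sec:dec}

In this section, $M$ is a priority rule with constant $k$, and $1\le w\le\infty$. Only the finitely many subjects of the input formula are considered. We summarize a panel at one instant by a finite object, and show that summaries of consecutive instants can be glued together.

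An \emph{enumeration} of a finite set lists each of its elements once. Its \emph{prefix sets} are the sets of elements of its prefixes. Its \emph{image} under a map is obtained by applying the map and keeping only first occurrences.

\begin{definition}\em
A \emph{profile} over a finite set $Z$ consists of
\begin{itemize}
\item a non-empty set $C\subseteq Z$ and a map $\nu:C\to\mathbb Z/k\mathbb Z$;
\item for each subject $j$, a collection $O_j$ of enumerations of $C$, which is a $w$-tuple if $w<\infty$ and a non-empty set if $w=\infty$.
\end{itemize}
Let $\UU_j$ be the family of all unions of prefix sets of members of $O_j$. The \emph{image} of the profile under a map $g:Z\to Z'$ consists of $g(C)$, the sums of $\nu$ over the fibres of $g$, and the images of the enumerations.

A panel $S$ with a \emph{colouring} $f:S\to Z$ \emph{matches} the profile if $f(S)=C$, each $z\in C$ has $\nu(z)$ preimages modulo $k$, and
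$$\UU_j=\{f(U)\mid U\text{ is an up-set of }\lap_j\}\quad\text{for every }j.$$
\fin
\end{definition}

Taking images commutes with composition of maps. If $f$ matches a profile, then $g\circ f$ matches its image under $g$.

\begin{prop}\label{prop:profile}
\begin{enumerate}
\item Every coloured panel of width at most $w$ matches a profile.
\item Every profile is matched by a coloured panel of width at most $w$.
\item Let $f$ match a profile and let $\lambda:Z\to M^r$. The products of $\lambda\circ f$ along the rankings for $j$ are exactly the elements
$$\lambda(z_1)^{\nu(z_1)}\cdots\lambda(z_n)^{\nu(z_n)},$$
where $z_1\dots z_n$ is an enumeration of $C$ with all prefix sets in $\UU_j$, and the exponents are taken in $\{1,\dots,k\}$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) If $w=\infty$, let $O_j$ consist of the images of all rankings. Otherwise, cover $\lap_j$ by $w$ chains using Dilworth's theorem~\cite{dil}. For $s$ in one chain, the sets $\up s$ are nested, so they are all prefix sets of a single ranking. Let $O_j$ list the images of these $w$ rankings. In both cases, the up-sets are exactly the unions of prefix sets of the chosen rankings.

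(2) Take a number of sources of colour $z$ that is congruent to $\nu(z)$ and at least as large as every $O_j$. For each member of $O_j$, form a chain with one source of each colour, descending in the order of that enumeration. Put the unused sources at the bottom of one chain. Let $\lap_j$ be the disjoint union of these chains.

(3) The identities of a priority rule hold in $M^r$. By $xyx=x^2y$, each repeated colour can be moved next to its first occurrence. By $x^{k+1}=x$, its exponent can then be reduced. So a ranking with image $z_1\dots z_n$ has the displayed product. The prefix sets of a ranking are up-sets, so those of its image lie in $\UU_j$.

Conversely, choose up-sets $U_i$ with $f(U_i)=\{z_1,\dots,z_i\}$. By taking unions we may assume $U_1\subseteq\dots\subseteq U_n=S$. Concatenating rankings of $U_1,\,U_2\setminus U_1,\dots$ gives a ranking with image $z_1\dots z_n$.
\end{proof}

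\begin{prop}\label{prop:glue}
Suppose that a profile $\alpha$ over $X$ and a profile $\beta$ over $Y$ have the same image under $f:X\to Z$ and $g:Y\to Z$. Then there is a profile over $\{(x,y)\mid f(x)=g(y)\}$ whose images under the two projections are $\alpha$ and $\beta$.
\end{prop}
\begin{proof}
Let $C$ be the set of pairs $(x,y)\in C_\alpha\times C_\beta$ with $f(x)=g(y)$. Both projections of $C$ are onto.

To define $\nu$, treat each $z\in f(C_\alpha)$ separately. Choose $(x_0,y_0)\in C$ over $z$. Put $\nu(x,y_0)=\nu_\alpha(x)$ for $x\ne x_0$, and $\nu(x_0,y)=\nu_\beta(y)$ for $y\ne y_0$. Put $\nu(x,y)=0$ if $x\ne x_0$ and $y\ne y_0$. Choose $\nu(x_0,y_0)$ so that the total over $z$ is the common total of $\nu_\alpha$ and $\nu_\beta$ over $z$. Both projections of $\nu$ are then correct.

Now let $u$ and $v$ be enumerations of $C_\alpha$ and $C_\beta$ with the same image $z_1\dots z_n$. Let $x_z$ and $y_z$ be their first entries over $z$. Write $u=u_1\dots u_n$ and $v=v_1\dots v_n$, where $u_i$ starts with $x_{z_i}$ and $v_i$ starts with $y_{z_i}$. For $i=1,\dots,n$ in turn, list
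$$(x,y_{f(x)})\ \text{ for }x\text{ in }u_i,\qquad\text{and then}\qquad(x_{g(y)},y)\ \text{ for }y\text{ in }v_i.$$
Append all of $C$ and delete repetitions. Round $i$ begins with $(x_{z_i},y_{z_i})$ and involves only $z_1,\dots,z_i$. So its new first coordinates are those of $u_i$, in order, and its new second coordinates are those of $v_i$, in order. The resulting enumeration of $C$ has images $u$ and $v$.

If $w<\infty$, apply this to the tuples componentwise. If $w=\infty$, apply it to all pairs of enumerations with equal images. Every enumeration on either side belongs to such a pair.
\end{proof}

Fix a formula $\chi$. Replacing it by $\op E\chi$, we may assume that its truth does not depend on the source. For each subject $j$ and name $a$ in $\chi$, take a fresh atom $u_{j,a}$, intended to denote $\up s_a$ in $\lap_j$. A \emph{type} is a set of subformulas of $\chi$ and of these atoms that respects $\neg$ and $\wedge$.

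A \emph{colour} is a pair $(\tau,\mu)$, where $\tau$ is a type and the \emph{memory} $\mu$ is either $*$ or a pair consisting of a type and a set of $\un$-subformulas. We say that the colour contains the members of $\tau$. For a set $D$ of formulas, let $D/\tau$ consist of those $\phi\un\psi\in D$ with $\psi\notin\tau$. A \emph{step} is a pair of colours $((\tau,\mu),(\tau',\mu'))$ such that
\begin{itemize}
\item $\phi\un\psi\in\tau$ iff $\psi\in\tau'$ or $\{\phi,\phi\un\psi\}\subseteq\tau'$;
\item $\phi\si\psi\in\tau'$ iff $\psi\in\tau$ or $\{\phi,\phi\si\psi\}\subseteq\tau$;
\item $\tau$ and $\tau'$ agree on the names and on the atoms $u_{j,a}$;
\item if $\mu=*$, then $\mu'=*$ or $\mu'=(\tau,\tau/\tau')$;
\item if $\mu=(\sigma,D)$, then $\mu'=(\sigma,D/\tau')$.
\end{itemize}
The colour $(\tau,\mu)$ is \emph{initial} if $\mu=*$, $\chi\in\tau$ and $\tau$ has no $\si$-formula. It is \emph{final} if $\mu=(\tau,\emptyset)$. The memory records the start of a loop and the eventualities still to be fulfilled in it.

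\begin{definition}\em
A profile over the colours is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] All or none of the colours in $C$ have memory $*$.
\item[(G2)] A colour in $C$ contains the subformula $\op E\phi$ iff some colour in $C$ contains $\phi$. It contains the subformula $\langle j\rangle(T\leadsto m)$ iff $m$ is among the products of Proposition~\ref{prop:profile}(3), where $\lambda(z)$ is the testimony that $T$ prescribes for the type of $z$.
\item[(G3)] Each name $a$ of $\chi$ is contained in exactly one colour $z_a\in C$, and $\nu(z_a)=1$. For each $j$, the colours in $C$ containing $u_{j,a}$ form the least member of $\UU_j$ that contains $z_a$.
\end{itemize}
A \emph{certificate} is a sequence $\pi_0,\dots,\pi_n$ of good profiles, with $n\ge1$, such that the colours of $\pi_0$ are initial, those of $\pi_n$ are final, and each pair $\pi_t,\pi_{t+1}$ consists of the two projections of some profile over the steps.\fin
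\end{definition}

Gluing duplicates sources, including the named ones. The next result undoes this. Its proof is in Appendix~A.

\begin{prop}\label{prop:names}
Suppose that colourings $f_0,\dots,f_n$ of a panel of width at most $w$ match the profiles of a certificate, and that each $(f_t(s),f_{t+1}(s))$ is a step. Then there is such a panel in which, moreover, each name of $\chi$ occurs in the colours of exactly one source.
\end{prop}

\begin{prop}\label{prop:cert}
The formula $\chi$ is satisfiable in a structure of width at most $w$ if and only if it has a certificate.
\end{prop}
\begin{proof}
Take a structure satisfying $\chi$, and interpret $u_{j,a}$ as intended. The tuple of the types of all sources takes finitely many values. So there are $\ell<n$ at which it is the same, and such that every $\un$-formula true of a source at $\ell$ is fulfilled for that source in $(\ell,n]$. Give each source memory $*$ up to $\ell$, and afterwards the memory dictated by the steps. Colour each source by its whole sequence of $n+1$ colours, and choose a matching profile by Proposition~\ref{prop:profile}(1). Its images under the maps selecting one colour form a certificate. The required profiles over the steps are its images under the maps selecting two consecutive colours.

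Conversely, take a certificate. Repeated use of Proposition~\ref{prop:glue} gives a profile over the paths of $n$ steps whose image at position $t$ is $\pi_t$. Propositions~\ref{prop:profile}(2) and~\ref{prop:names} give a panel with colourings $f_t$ matching $\pi_t$, in which each name denotes one source.

By (G1), there is a last position $\ell<n$ with memory $*$, common to all sources. Since the colours of $\pi_n$ are final, each source has the same type at $\ell$ and at $n$, and fulfils in $(\ell,n]$ the $\un$-formulas that it has at $\ell$. Extend the types to all of $\mathbb N$ by repeating the positions $\ell,\dots,n-1$, and read the atoms off the types.

By induction on subformulas, a source satisfies a subformula at $t$ iff it belongs to its type at $t$. For $\si$, use the step conditions and initiality. For $\un$, use the step conditions and fulfilment in the loop. For $\op E$ and $\langle j\rangle$, use (G2) and Proposition~\ref{prop:profile}(3). Hence $\chi$ holds at $0$.
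\end{proof}

\begin{prop}\label{prop:upper}
For a priority rule $M$, satisfiability over structures of width at most $w$ is in {\em 2}\EXP. It is in \EXP{} if $w<\infty$ or $M$ is commutative.
\end{prop}
\begin{proof}
There are exponentially many colours and steps. A profile over them has exponential size if $w<\infty$, and doubly exponential size if $w=\infty$. Images and goodness can be computed in space polynomial in this bound, by cycling through the enumerations and subsets of $C$. So a certificate can be guessed one profile at a time, and Savitch's theorem gives the bounds. If $M$ is commutative, the trust orders are irrelevant and we may take $w=1$.
\end{proof}

These bounds are tight. The proof of the next result is also in Appendix~A.

\begin{prop}\label{prop:lower}
Satisfiability is \EXP-hard for all $M$ and $w$. It is {\em 2}\EXP-hard if $w=\infty$ and $M$ is a non-commutative priority rule.
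\end{prop}

\section{Undecidability}\label{sec:undec}

In this section, we prove Part 2 of Theorem~\ref{thm:main}. We use one subject, which we omit from the notation, and no names. We begin by stating what is needed to simulate a counter.

\begin{definition}\em
A rule $M$ \emph{counts} if there are a formula $\alpha$ and a formula schema $\One(\phi)$, using finitely many reserved atoms besides those of $\phi$, with the following properties.
\begin{itemize}
\item Every structure satisfying $\alpha$ at $0$ has a family of pairwise disjoint non-empty sets of sources, called \emph{tokens}, such that whenever $\One(\phi)$ holds at $t$, the set $[\phi]_t$ includes one token and is disjoint from all the others.
\item For every $n\ge1$, there are a panel of width at most $2$, an interpretation of the reserved atoms satisfying $\alpha$, and pairwise disjoint non-empty sets $S_1,\dots,S_n$ of sources, such that $\One(\phi)$ holds at $t$ whenever $[\phi]_t$ is one of the $S_i$.\fin
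\end{itemize}
\end{definition}

\begin{prop}\label{prop:minsky}
If $M$ counts and $w\ge2$, then the halting problem reduces to satisfiability over structures of width at most $w$.
\end{prop}
\begin{proof}
Take a deterministic two-counter machine started with empty counters~\cite{min}. Represent its control states by global atoms, exactly one of which is true at each instant. Represent each counter by an atom $c$, and put $c^{\mathrm{in}}=\neg c\wedge\op Xc$ and $c^{\mathrm{out}}=c\wedge\op X\neg c$. The operations on $c$ are expressed by
$$\begin{array}{ll@{\qquad}ll}
\text{increment:}&\One(c^{\mathrm{in}})\wedge\neg\op Ec^{\mathrm{out}},&\text{no change:}&\neg\op Ec^{\mathrm{in}}\wedge\neg\op Ec^{\mathrm{out}},\\
\text{decrement:}&\One(c^{\mathrm{out}})\wedge\neg\op Ec^{\mathrm{in}},&\text{zero test:}&\neg\op Ec.
\end{array}$$
Let $\chi$ assert $\alpha$, the initial state, $\neg\op Ec$ for both counters, that a transition of the machine is taken at each non-halting instant, and that a halting state is reached.

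In a model of $\chi$, up to the first halting instant, every token is included in $[c]_t$ or disjoint from it. The number of included tokens changes as the operations prescribe. It is positive before a decrement and is zero at a zero test. So these numbers describe a halting run.

Conversely, a halting run with counter values at most $n$ gives a model of width at most $2$. Represent the value $i$ by $S_1\cup\dots\cup S_i$.
\end{proof}

We now give four reasons why a rule counts. The first needs no incomparable sources.

\begin{prop}\label{prop:A}
If some $m\in M$ satisfies $m^n\ne m$ for all $n\ge2$, then $M$ counts.
\end{prop}
\begin{proof}
Note that $m\ne1$. So the table $(\phi{:}\,m)$ has value $m$ exactly when $[\phi]_t$ is a singleton. Let $\One(\phi)$ say this and let $\alpha=\top$. The tokens are the singletons, and the panels are chains.
\end{proof}

\begin{prop}\label{prop:B}
If $M$ has a left pair $e,f$ and a right pair $e',f'$, then $M$ counts.
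\end{prop}
\begin{proof}
Reserve an atom $b$, and let $\alpha=\top$. Let $\One(\phi)$ say that the table $(\phi{:}\,(e,e'),\ b{:}\,(f,f'))$ has value set $\{(e,f'),(f,e')\}$.

Suppose that this holds at $t$. Put $A=[\phi]_t$, $B=[b]_t\setminus A$ and $X=A\cup B$. Some ranking of $X$ starts in $A$, some ranking ends in $A$, and none does both. If a maximal element of $X$ and a different minimal element both lay in $A$, one could be put first and the other last. So $A$ contains exactly one maximal element of $X$, and that element is also minimal. The same holds for $B$. These two sources are comparable with no other member of $X$. If $X$ had further members, a maximal one among them would be a third maximal element of $X$. Hence $|A|=1$, and the singletons serve as tokens.

For the panel, take a chain of $n$ sources, whose singletons are the $S_i$, and one $b$-source incomparable with all of them.
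\end{proof}

In a group, a chain of suitably many equal testimonies is invisible. So in the next case we count components instead of sources.

\begin{prop}\label{prop:C}
If $M$ has a non-abelian subgroup $G$, then $M$ counts.
\end{prop}
\begin{proof}
Let $\varepsilon$ be the identity of $G$, and choose $x,y\in G$ with $xy\ne yx$. Put
$$W=\{(xy,xy),\ (yx,xy),\ (yx,yx)\}\subseteq G^2.$$
We claim that $W$ is not a product $W_1W_2$ of two subsets of $G^2$ that both have at least two elements. Otherwise, write $(yx,xy)=w_1w_2$ with $w_i\in W_i$. The sets $V_1=w_1^{-1}W_1$ and $V_2=W_2w_2^{-1}$ contain the identity, and
$$V_1V_2=\{(\varepsilon,\varepsilon),(g,\varepsilon),(\varepsilon,h)\}\quad\text{for some }g,h\ne\varepsilon.$$
Both $V_i$ are included in this set. Non-identity elements $v_1\in V_1$ and $v_2\in V_2$ must be equal, since otherwise $v_1v_2=(g,h)$. So $V_1=V_2=\{(\varepsilon,\varepsilon),v\}$ for some $v$. Then one coordinate is constant on $V_1V_2$, which is a contradiction.

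Let $\alpha$ say that two reserved atoms are rigid. Use them to give each source $s$ a label $\lambda(s)$ among $(x,x)$, $(y,\varepsilon)$ and $(\varepsilon,y)$. A token is a component of the incomparability graph on which $\lambda$ has more than one product, as the ranking of the component varies. Let $\One(\phi)$ say that
\begin{enumerate}
\item the table $(\phi{:}\,x,\top{:}\,y)$ has exactly one value, and
\item the value set is $W$ when the $\phi$-sources testify their labels and all other sources testify $(\varepsilon,\varepsilon)$.
\end{enumerate}
Suppose that this holds at $t$. If a $\phi$-source were incomparable with a $\neg\phi$-source, we could exchange them in a ranking where they are adjacent. By cancellation in $G$, this would contradict (1). So $[\phi]_t$ is a union of components. By (2), $W$ is the product of their value sets. By the claim, exactly one of these sets is not a singleton, so $[\phi]_t$ includes exactly one token and meets no other.

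For the panel, stack $n$ sets $S_1,\dots,S_n$ one above another. Each $S_i$ has three sources. One is labelled $(y,\varepsilon)$ and lies above one labelled $(\varepsilon,y)$. The third is labelled $(x,x)$ and is incomparable with those two. The three rankings of $S_i$ give exactly $W$.
\end{proof}

The last case uses a classical fact about unions of groups~\cite{cli}, whose short proof we include.

\begin{prop}\label{prop:green}
Suppose that $M$ satisfies $x^{k+1}=x$. Let $z=z_1\cdots z_n$, let $e=z^k$, and let $c$ be any product of elements among the $z_i$. Then $zcM=zM$ and $(ece)^k=e$.
\end{prop}
\begin{proof}
If $q=uav$, then $q=u(av)^{k+1}=qa\,v(av)^{k-1}$, so $qaM=qM$. Applying this to the factors of $c$ in turn gives $zcM=zM$. In the same way, $e=gd$ for $g=ece$ and some $d$. Then $g^k=g^ke=g^{k+1}d=gd=e$.
\end{proof}

\begin{prop}\label{prop:D}
Suppose that $M$ satisfies $x^{k+1}=x$, and that $xyM\ne x^2yM$ for some $x,y\in M$. Then $M$ counts.
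\end{prop}
\begin{proof}
Put $f=x^ky$ and $R_n=x^nfM$. We have $R_{n+1}=xR_n$, $R_k=R_0$ and $R_1\ne R_2$. So there is $p\ge2$ such that $R_n=R_{n'}$ iff $n\equiv n'\pmod p$. By Proposition~\ref{prop:green}, a product $x^nf\cdots$ of elements $x$ and $f$ generates the right ideal $R_n$. This gives two observations on disjoint sets $A$ and $B\ne\emptyset$.
\begin{itemize}
\item If $A$ testifies $x$ and $B$ testifies $f$, the product determines the number $\#(A,B)$, modulo $p$, of members of $A$ ranked before all of $B$.
\item If $A$ testifies $xf$ and $B$ testifies $f$, the product determines whether the first member of $A\cup B$ lies in $B$.
\end{itemize}
Let $\alpha$ say that three reserved atoms are rigid and denote pairwise disjoint non-empty sets $H,B,B'$. Let it also say that some ranking of $H\cup B\cup B'$ starts in $B$, and that some ranking of $H\cup B'$ starts in $B'$. In a model of $\alpha$, call the first elements of two such rankings $b$ and $b'$.

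Call $s\in H$ \emph{free} if it is below no member of $B\cup B'$. The tokens are the singletons of free sources. Let $\One(\phi)$ say that $A=[\phi]_t$ is included in $H$ and that, as the ranking varies, the pair $(\#(A,B),\#(A,B'))$ takes exactly the values
$$(0,0),\quad(0,1),\quad(1,1)\pmod p.$$
Suppose that this holds. The value $(1,1)$ shows that some member of $A$ precedes all of $B\cup B'$ in some ranking, so $A$ has a free member. Assume that it has two. Choose $s_1$ maximal among the free members of $A$, and $s_2$ maximal among the remaining ones. Every member of $A$ above a free source is free. So, within $A\cup B\cup B'$, the sources $s_1$ and $b$ are maximal, only $s_1$ can be above $s_2$, and only members of $B$ can be above $b'$. Hence a ranking of this set begins
$$s_1,\ b,\ s_2,\ \text{(some members of $B$)},\ b'.$$
It gives the value $(1,2)$, which is excluded because $p\ge2$. So $A$ has exactly one free member.

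For the panel, take the disjoint union of a chain $H$ of $n$ sources, whose singletons are the $S_i$, and a chain with $b$ above $b'$. Put $B=\{b\}$ and $B'=\{b'\}$.
\end{proof}

It remains to show that the four cases are exhaustive.

\begin{prop}\label{prop:cases}
If neither $M$ nor $M^{\mathrm{op}}$ is a priority rule, then $M$ counts.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:A}, we may assume that each $m\in M$ satisfies $m^n=m$ for some $n\ge2$. As $M$ is finite, it then satisfies $x^{k+1}=x$ for a single $k\ge1$. By Proposition~\ref{prop:C}, we may assume that its subgroups are abelian. By Proposition~\ref{prop:B}, and passing to the mirror if necessary, we may assume that it has no right pair.

Choose $x,y$ with $xyx\ne x^2y$, and put $e=(xy)^k$. Let $c$ be a product of $x$'s and $y$'s, and put $e'=(ec)^k$. This is an idempotent with $ee'=e'$. By Proposition~\ref{prop:green}, also $e'e=(ece)^k=e$. As there is no right pair, $e'=e$. Hence $ec=ec\,e'=ece$, and this element lies in the group of units of $eMe$. That group is abelian, so
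$$xyx=e\,xyx=(ex)(ey)(ex)=(ex)(ex)(ey)=e\,x^2y.$$
It follows that $e\,x^2y\ne x^2y$, that is, $x^2y\notin eM=xyM$. So Proposition~\ref{prop:D} applies.
\end{proof}

By Propositions~\ref{prop:minsky} and~\ref{prop:cases}, non-halting reduces to validity. All the tables used have $r\le2$. This proves Part 2 of Theorem~\ref{thm:main}.

\section{Some Concrete Rules for Attribution}\label{sec:rules}

The criterion of Theorem~\ref{thm:main} can be checked on the multiplication table. Over trust orders of unbounded width, it gives the following results for rules that an analyst might consider.
\begin{itemize}
\item \emph{Collect all opinions.} The rule is union on the subsets of $\{\at{yes},\at{no}\}$. Its logic is \EXP-complete.
\item \emph{Follow the most trusted opinion.} The rule is $\T$. Its logic, which contains the formulas of Example~\ref{ex:one}, is 2\EXP-complete.
\item \emph{Require corroboration.} The rule is addition on $\{0,1,2\}$, truncated at $2$. Its logic is undecidable by Proposition~\ref{prop:A}.
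\item \emph{Compare the most and the least trusted opinions.} The rule is $\T\times\T^{\mathrm{op}}$. Its logic is undecidable by Proposition~\ref{prop:B}, although each factor has a decidable logic.
\item \emph{Correct false flags.} Each source may permute three suspects in the report that reaches it. The rule is the symmetric group on three points, and its logic is undecidable by Proposition~\ref{prop:C}.
\item \emph{Allow discrediting.} A source may affirm, deny, stay silent or reverse the verdict of those below it. The rule is the monoid of all maps on two points, and its logic is undecidable by Proposition~\ref{prop:D}.
\end{itemize}
No effective calculus is sound and complete for any of the last four logics. The theorem also characterizes the rule of~\cite{rskv}.

\begin{corollary}
Let $M$ be a pooling rule whose subgroups are all trivial, and let $2\le w\le\infty$. Then $L(M)$ is decidable over structures of width at most $w$ if and only if $M$ or $M^{\mathrm{op}}$ satisfies $xyx=xy$. In that case, every formula of $L(M)$ is equivalent to a formula of $L(\T)$ or of $L(\T^{\mathrm{op}})$, respectively.
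\end{corollary}
\begin{proof}
When all subgroups are trivial, $x^{k+1}=x$ implies $x^2=x$. So the identities of a priority rule amount to $xyx=xy$. Under this identity, a product is determined by which testimonies occur and by the order of their first occurrences. A table over a power of $\T$ records this information. It has one coordinate for each testimony, showing whether it occurs, and one for each pair of testimonies, showing which occurs first.
\end{proof}

\section{Related Work}\label{sec:related}

In this section, we compare our results with the closest earlier ones.

\emph{Claim logics.} Time-Stamped Claim Logic~\cite{rskv} has one fixed acceptance rule and no order on time. It allows infinitely many agents and ties in trust, whereas our panels are finite and antisymmetric. An event-based variant was shown to be decidable in~\cite{event}. Our theorem concerns a language with temporal operators and nested acceptance, and covers all finite associative rules.

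\emph{One-variable temporal logic.} Without pooling, $L(M)$ is the one-variable fragment of first-order temporal logic over finite domains, with rigid constants. This is known to be decidable~\cite{hwz}, and the \EXP{} bounds for the one-variable fragment are in~\cite{hv,hkkwz}. Our certificates adapt the quasimodels of~\cite{hwz}, and the clocks in Appendix~A are a standard device from these lower bounds. Equality, or the ability to count to two, destroys decidability~\cite{dfl,hk}; see~\cite{ahkmw} for recent positive results in other modal logics. The simulation in Proposition~\ref{prop:minsky} and the case of Proposition~\ref{prop:A} follow these works. Propositions~\ref{prop:B}, \ref{prop:C} and~\ref{prop:D} show that counting also arises from incomparability alone. A full modality for a rigid preorder leads to undecidable product logics~\cite{gkwz}. Part 1 of our theorem shows that access to the order through a priority rule is decidable.

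\emph{Priorities.} Handling a partial priority order through all its linear extensions goes back at least to Brewka~\cite{bre}. The comparison $\sqsubseteq_j$ is a standard lifting of an order to sets, studied without time by Halpern~\cite{hal}. Andr\'eka, Ryan and Schobbens~\cite{ars} characterize priority operators on preference relations by axioms of social choice. Our characterization is by decidability.

\emph{Monoids and orders.} Quantifiers that multiply in a finite monoid along a linear order were introduced in~\cite{bis}. Whether a \emph{given} labelled partial order has a linear extension in a regular language is the problem studied by Amarilli and Paperman~\cite{ap}. Our formulas $\langle j\rangle(T\leadsto m)$ impose such tests, and their negations, on an unknown order at every instant. Grids with regular constraints on rows and columns are studied in~\cite{fen}. The families $\UU_j$ are antimatroids, and their representation by enumerations is that of Edelman and Saks~\cite{es}.

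\section{Concluding Remarks and Future Work}\label{sec:conc}

We classified the finite associative rules for pooling claims under partial trust, over finitely many sources and discrete time. The decidable ones are the priority rules and their mirrors. For the non-commutative ones among them, allowing unbounded width raises the complexity by exactly one exponential.

Several questions are left. The undecidability proofs pool two testimonies along the same ranking, and we have not classified the fragments with $r=1$. The theorem does not cover infinite panels or trust that changes over time. It would also be useful to turn the certificates of Section~\ref{sec:dec} into a sequent calculus for $L(\T)$.

\begin{thebibliography}{99}\small
\bibitem{ap} A.~Amarilli and C.~Paperman. Topological sorting with regular constraints. In \emph{ICALP}, 2018.
\bibitem{ars} H.~Andr\'eka, M.~Ryan and P.-Y.~Schobbens. Operators and laws for combining preference relations. \emph{J. Logic Comput.} 12, 2002.
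\bibitem{ahkmw} A.~Artale, C.~Hampson, R.~Kontchakov, A.~Mazzullo and F.~Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.
\bibitem{bis} D.~A.~M.~Barrington, N.~Immerman and H.~Straubing. On uniformity within NC$^1$. \emph{J. Comput. System Sci.} 41, 1990.
\bibitem{bre} G.~Brewka. Preferred subtheories: an extended logical framework for default reasoning. In \emph{IJCAI}, 1989.
\bibitem{cli} A.~H.~Clifford. Semigroups admitting relative inverses. \emph{Ann. of Math.} 42, 1941.
\bibitem{dfl} A.~Degtyarev, M.~Fisher and A.~Lisitsa. Equality and monodic first-order temporal logic. \emph{Studia Logica} 72, 2002.
\bibitem{dil} R.~P.~Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51, 1950.
\bibitem{es} P.~H.~Edelman and M.~E.~Saks. Combinatorial representation and convex dimension of convex geometries. \emph{Order} 5, 1988.
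\bibitem{veb} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Dekker, 1997.
\bibitem{fen} S.~A.~Fenner. The complexity of some regex crossword problems. arXiv:1411.5437, 2014.
\bibitem{gkwz} D.~Gabelaia, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Products of `transitive' modal logics. \emph{J. Symbolic Logic} 70, 2005.
\bibitem{hal} J.~Y.~Halpern. Defining relative likelihood in partially-ordered preferential structures. \emph{J. Artificial Intelligence Res.} 7, 1997.
\bibitem{hv} J.~Y.~Halpern and M.~Y.~Vardi. The complexity of reasoning about knowledge and time I: lower bounds. \emph{J. Comput. System Sci.} 38, 1989.
\bibitem{hk} C.~Hampson and A.~Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. \emph{ACM Trans. Comput. Logic} 16, 2015.
\bibitem{hkkwz} I.~Hodkinson, R.~Kontchakov, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. On the computational complexity of decidable fragments of first-order linear temporal logics. In \emph{TIME-ICTL}, 2003.
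\bibitem{hwz} I.~Hodkinson, F.~Wolter and M.~Zakharyaschev. Decidable fragments of first-order temporal logics. \emph{Ann. Pure Appl. Logic} 106, 2000.
\bibitem{min} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{event} J.~Ramos, J.~Rasga, C.~Sernadas and L.~Vigan\`o. Event-based time-stamped claim logic. \emph{J. Log. Algebr. Methods Program.} 121, 2021.
\bibitem{rskv} J.~Rasga, C.~Sernadas, E.~Karafili and L.~Vigan\`o. Time-stamped claim logic. \emph{Logic J. IGPL} 29(3):303--332, 2021. arXiv:1907.06541.
\end{thebibliography}

\appendix
\section{Two Proofs from Section~\ref{sec:dec}}

\subsection*{Proof of Proposition~\ref{prop:names}}

We treat the names one at a time. Let $A$ be the set of sources whose colours contain $a$. By the step conditions, $A$ does not depend on $t$. By (G3), its members have the same colour at each $t$, and $|A|\equiv1\pmod k$.

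Fix a subject $j$ and write $\lap$ for $\lap_j$. By (G3) at position $0$, some up-set meets $A$ and consists of sources whose colours contain $u_{j,a}$. Let $x$ be a maximal member of $A$ in this up-set. Then $x$ is maximal in $A$. The atom $u_{j,a}$ is preserved by steps, so (G3) at position $t$ gives
$$f_t(\up x)\subseteq f_t(\up x')\qquad\text{for all }x'\in A\text{ and all }t.\eqno(*)$$
On $(S\setminus A)\cup\{x\}$, define
$$s\lap's'\quad\text{iff}\quad s\lap s',\ \text{ or }\ \up s\text{ meets }A\text{ and }x\lap s'.$$
This relation is reflexive and transitive. For antisymmetry, suppose that $s\lap's'\lap's$ and that one of the two relations uses the second clause. Then $s$ and $s'$ both lie in $\up x$, and each is below or equal to a member of $A$. By maximality, both equal $x$. The new order extends the induced one, so the width does not increase.

The new principal up-set of $s$ is obtained from $\up s$ by deleting $A$ and, if $\up s$ met $A$, adding $\up x$. By $(*)$, it has the same image under each $f_t$ as before. For a deleted source $x'$, the set $f_t(\up x')$ is, again by $(*)$, the union of $f_t(\up x)$ and the sets $f_t(\up s)$ for $s\in\up x'\setminus A$. So the family of images of up-sets is unchanged at every $t$. The numbers of sources of each colour are unchanged modulo $k$.

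Do this for every $j$ and identify the chosen sources $x$, which have the same colours. The new panel matches the same profiles, and only one of its sources carries $a$. No source has been added, so names already treated remain unique.\hfill QED

\subsection*{Proof of Proposition~\ref{prop:lower}}

We reduce from corridor tiling. The input consists of $n$ in unary, a set of tiles with horizontal and vertical compatibility relations, and a first and a last tile. Put $N=2^n$. The question is whether a rectangle with a prescribed number of columns and some number of rows can be tiled. By the usual encoding of space-bounded machines~\cite{veb}, this is \EXP-complete for $N$ columns and 2\EXP-complete for $2^N$ columns.

\emph{Clocks.} Require every source to carry an $n$-bit counter that increases by one modulo $N$ at each instant. Let $\at{tick}$ say that it is zero, and require $\op{GE}\,\at{tick}$. Put
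$$\phi^+=\at{tick}\wedge\bigl(\neg\at{tick}\un(\at{tick}\wedge\phi)\bigr).$$
If $\phi$ implies $\at{tick}$, then $[\phi^+]_t=[\phi]_{t+N}$. If $\phi$ does not depend on the source, then $\op E\phi^+$ holds at $t$ iff $\phi$ holds at $t+N$. The formula $\op A(\at{tick}\to\op G(\sharp\leftrightarrow\at{tick}))$ makes a global atom $\sharp$ mark the multiples of $N$.

For $N$ columns, write the tiling row by row on a finite initial segment of time, using global atoms. Check horizontal compatibility with $\op X$ and vertical compatibility with $(\cdot)^+$. Neither pooling nor trust is used, and $N$ sources suffice. This proves \EXP-hardness.

\emph{Doubly exponential rows.} Let $M$ be a priority rule with $xy\ne yx$. Then $e=x^ky^k$ and $f=y^kx^k$ are idempotents with $ef=e$ and $fe=f$. They are distinct, because $e\,xy=xy$ and $f\,xy=yx$. So the comparison $\sqsubseteq$ is available.

Now represent a cell by a \emph{block} of $N$ instants starting at a multiple of $N$. Global atoms give each instant $t$ the tile $d(t)$ of its block and one bit $\beta(t)$ of the column number. Using $\op X$, $(\cdot)^+$ and a carry atom, a formula of polynomial size says the following. A marked finite initial segment of time consists of complete rows. The blocks of each row are numbered $0,\dots,2^N-1$. The first and last tiles are correct, and horizontal compatibility holds.

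It remains to enforce vertical compatibility. Take new atoms $\at{seed}$, $\at{bit}_0$, $\at{bit}_1$, $\at{eq}$, $\at{err}$, and $\at{til}_{d,0}$, $\at{til}_{d,1}$ for each tile $d$. A \emph{fact} is an expression $q(t)$, where $q$ is one of these atoms and $t$ is in the segment. Consider the following Horn clauses on facts.
\begin{enumerate}
\item $\at{seed}(t)\Rightarrow\at{seed}(t+1)$, if $t+1$ is in the same block.
\item $\at{seed}(t)\Rightarrow\at{bit}_{\beta(t)}(t)$ and $\at{seed}(t)\Rightarrow\at{til}_{d(t),0}(t)$.
\item $\at{bit}_v(t)\Rightarrow\at{bit}_v(t+N)$.
\item $\at{bit}_{\beta(t)}(t)\Rightarrow\at{eq}(t)$ if $t$ starts a block, and $\at{eq}(t-1),\at{bit}_{\beta(t)}(t)\Rightarrow\at{eq}(t)$ otherwise.
\item $\at{til}_{d,i}(t)\Rightarrow\at{til}_{d,i}(t+1)$ if $t+1$ is in the same row, and $\at{til}_{d,0}(t)\Rightarrow\at{til}_{d,1}(t+1)$ if $t+1$ starts a row.
\item $\at{eq}(t),\at{til}_{d,1}(t)\Rightarrow\at{err}(t)$, if $t$ ends a block and $d(t)$ may not follow $d$ vertically.
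\item $\at{err}(t+1)\Rightarrow\at{err}(t)$.
\end{enumerate}
Let $t_0$ start a block, and derive facts from $\at{seed}(t_0)$. Clauses 1--3 copy the column number of this block into all later blocks. Clause 4 yields $\at{eq}$ at the end of exactly those later blocks that lie in the same column. Clauses 2 and 5 yield $\at{til}_{d(t_0),1}$ on exactly the next row. Hence $\at{err}(t_0)$ is derivable iff the cell violates vertical compatibility with the next row.

Require $\at{bit}_v\to\at{tick}$ everywhere. Relative to an instant $t$, every fact $q(t')$ in a clause can then be written as a formula that denotes $[q]_{t'}$ at $t$, using $\op X$, $\op Y$ or $(\cdot)^+$. For each clause $B_1,\dots,B_i\Rightarrow B$, assert
$$B\sqsubseteq B_1\vee\dots\vee B_i$$
at all instants where its side condition holds and its facts lie in the segment. At each start of a block in the segment, assert $\neg(\at{err}\sqsubseteq\at{seed})$. The whole formula has polynomial size.

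Take a model, and let $t_0$ start a block of the segment. Some up-set $U$ meets $[\at{err}]_{t_0}$ and avoids $[\at{seed}]_{t_0}$. If an up-set avoids all the premises of a clause, the corresponding assertion forces it to avoid the conclusion. So $U$ avoids every fact derivable from $\at{seed}(t_0)$, and $\at{err}(t_0)$ is not derivable. Thus the segment describes a tiling.

Conversely, take a tiling. The graph leading from premises to conclusions of clauses is acyclic. For each start $t_0$ of a block, form a chain with one source for each fact that is \emph{not} derivable from $\at{seed}(t_0)$, placing premises above conclusions. The source for $q(t)$ satisfies $q$ at $t$, satisfies none of the new atoms otherwise, and ticks at the instants congruent to $t$ modulo $N$. Take the disjoint union of these chains, and add $N$ isolated sources that provide a tick at every instant.

If the conclusion of a clause is in a chain, then one of its premises is not derivable either, and so lies above it in that chain. Hence all the assertions for the clauses hold. Finally, the chain for $t_0$ contains $\at{err}(t_0)$ and does not contain $\at{seed}(t_0)$. So $\neg(\at{err}\sqsubseteq\at{seed})$ holds at $t_0$.\hfill QED

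\end{document}
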